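# How Many Subproblems Does the Two-stage Chance-constrained Lot-sizing Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage chance-constrained lot-sizing problem is easy once the discarded scenarios are fixed. If at most $\kappa$ of the $m$ scenarios can be discarded, it can therefore be solved through about $m^\kappa$ subproblems. We show that $O(1/\delta)^\kappa$ subproblems give a plan that satisfies the chance constraint exactly and costs at most $1+\delta$ times the optimum, for any $0<\delta\le1$. This count depends neither on the number of scenarios nor on the horizon. It is achieved by a plain cutting-plane algorithm, and also by a deterministic algorithm with polynomial work per subproblem. Under the Strong Exponential Time Hypothesis, the exponent $\kappa$ in the running time is optimal up to an additive constant, even for stationary costs and equal probabilities. Setup costs are responsible for this. In the equiprobable Wagner-Whitin case without setup costs, the exponent $\kappa/2$ is enough, and all but $O(\kappa/\delta)$ scenarios can be fixed in polynomial time. With setup costs, no such reduction to $(\kappa/\delta)^{O(1)}$ scenarios exists unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

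## 1. Introduction

The uncapacitated lot-sizing problem (ULS) of Wagner and Whitin (1958) asks for the cheapest way to meet known demands over $T$ periods under setup, production and holding costs. It is solvable in polynomial time. Krarup and Bilde (1977) give an exact linear programming formulation, and Barany et al. (1984) describe the convex hull in the original variables.

When demands are random, one may require that they are all met with probability at least $1-\varepsilon$. This static probabilistic lot-sizing problem (SPLS) goes back to Beraldi and Ruszczyński (2002). Liu and Küçükyavuz (2018) and Zhang et al. (2023) develop valid inequalities and formulations for it. Methods for general chance-constrained programs also apply, such as mixing inequalities (Luedtke et al. 2010), adaptive partitioning (Roland et al. 2023) and dominance-based branching (Lv et al. 2024). To our knowledge, none of these methods has a worst-case bound that is independent of the number of scenarios. The bounds of Matoušek (1995) for problems with few violated constraints depend on the dimension, which here grows with $T$.

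Zhang et al. (2019) introduce the two-stage stochastic lot-sizing problem with a chance constraint in the second stage (SLSCC). Early demands are known, later demands follow one of $m$ scenarios, and second-stage holding cost is charged only in the retained scenarios. Under a strengthened Wagner-Whitin condition, they show that fixing the set $S$ of retained scenarios leaves a linear program, the $S$-subproblem. If at most $\kappa$ scenarios can be discarded, enumeration takes at most $\sum_{k\le\kappa}\binom mk$ subproblems, and their branch-and-bound algorithm takes at most $2^m$ iterations.

That algorithm accepts an optimality tolerance, but neither bound benefits from it. We ask how many $S$-subproblems are needed when a relative gap $\delta$ is accepted and the chance constraint is kept exact. The answer has three parts.

1. For arbitrary nonnegative costs and arbitrary probabilities, $\sum_{i=0}^{\kappa}(2+2/\delta)^i$ subproblems suffice (Theorem 1). The total running time can be made $(3+2/\delta)^\kappa$ times a polynomial (Theorem 2). Under the Wagner-Whitin condition of Zhang et al. (2019), both results hold for SPLS with smaller constants.
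2. Under standard complexity hypotheses, the exponent of $1/\delta$ in the running time must be $\kappa-O(1)$. It must be $\Omega(\kappa)$ even for each small fixed $\delta$ (Theorem 3).
3. Without setup costs, and under mild further conditions, the exponent can be halved and the choice can be narrowed to $O(\kappa/\delta)$ scenarios (Theorem 4). With setup costs, both improvements are conditionally impossible (Theorems 3 and 5).

Several of our tools have known origins. Allocating the cost of ULS by dual prices is familiar from lot-sizing games (Chen and Zhang 2016). The cutting-plane scheme is that of Benders (1962) and Laporte and Louveaux (1993). The closest algorithmic precedent is the randomized scheme of Skowron and Faliszewski (2013) for minimizing the number of uncovered elements. It uses the idea that a random part of the cost of a poor solution points to a member of the optimal one. Agrawal et al. (2022) give parameterized approximations for the related problem of clustering with outliers. The value of the $S$-subproblem is not a coverage function, so we need a new family of cuts to use this idea.

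Sect. 2 states the model, and Sect. 3 derives the cuts. Sect. 4 presents the two algorithms. Sect. 5 gives the lower bounds and studies the role of setup costs. Three longer proofs are in the Appendix.

## 2. Mathematical Formulation

For integers $a\le b$, let $[a,b]=\{a,\dots,b\}$. For a vector $w$ and an index set $A$, let $w(A)=\sum_{j\in A}w_j$. We write $[x]^+=\max\{0,x\}$, and $\mathbb 1[\cdot]$ denotes an indicator.

Period $t\in[1,T]$ has unit production cost $\alpha_t$, setup cost $\beta_t$ and unit holding cost $h_t$. Scenario $j\in\Omega=[1,m]$ has probability $p_j>0$ and demands $d_{jt}$. All scenarios have the same demands in the first stage $[1,p]$. The data are nonnegative rationals, $0<\varepsilon<1$, and there is no initial stock. We write $L$ for the encoding length of the input, including $\delta$.

Let $P(S)=\sum_{j\in S}p_j$. Let $D_{jt}=\sum_{i\le t}d_{ji}$ be cumulative demand and $X_t=\sum_{i\le t}x_i$ cumulative production. For nonempty $S\subseteq\Omega$, put

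$$d^S_t=\max_{j\in S}D_{jt},\qquad d_0^S=0,\qquad e^S_t=d^S_t-d^S_{t-1}\ge0 .$$

The $S$-subproblem is

$$opt(S)=\min\ \sum_{t=1}^T(\alpha_tx_t+\beta_ty_t)+\sum_{t\le p}h_t(X_t-d_t^S)+\sum_{j\in S}p_j\sum_{t>p}h_t(X_t-D_{jt}) \tag{1}$$

$$X_t\ge d^S_t,\qquad x_t\ge0,\qquad y_t\in\{0,1\},\qquad x_t=0\ \text{ if }y_t=0,\qquad t\in[1,T]. \tag{2}$$

Removing a scenario relaxes (2) and deletes nonnegative terms from (1). Hence $opt(S)$ is nondecreasing in $S$.

It is convenient to index subproblems by the discarded scenarios. Define

$$\mathcal R=\{R\subseteq\Omega: P(R)\le\varepsilon\},\qquad f(R)=opt(\Omega\setminus R),\qquad \kappa=\max_{R\in\mathcal R}|R| .$$

We assume $\kappa\ge1$. The optimal value of SLSCC is $opt(*)=\min_{R\in\mathcal R}f(R)$. A set $R\in\mathcal R$ is *$\delta$-optimal* if $f(R)\le(1+\delta)\,opt(*)$.

Let $ULS_q(e)$ be the optimal value of ULS with demands $e$, costs $\alpha$ and $\beta$, and holding costs $h_t$ for $t\le p$ and $qh_t$ for $t>p$. Adding and subtracting $d^S_t$ in (1) gives

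$$opt(S)=ULS_{P(S)}(e^S)+\sum_{j\in S}\sum_{t=1}^T g^S_{jt},\qquad g^S_{jt}=p_jh_t(d^S_t-D_{jt})\ge0. \tag{3}$$

Here $g^S_{jt}=0$ for $t\le p$. Thus every $S$-subproblem can be solved in polynomial time.

**Remark 1.** Zhang et al. (2019) write the setup constraints as $x_t\le M_ty_t$ with $M_t=\max_j\sum_{i\ge t}d_{ji}$. This gives the same value. Indeed, some optimal plan has $X_T=d_T^S$, and then $x_t\le d^S_T-d^S_{t-1}\le M_t$.

## 3. Optimality Cuts with Small Coefficients

In this section we show that each subproblem yields a linear lower bound on $f$. The bound is exact at that subproblem, and its coefficients add up to only twice the subproblem's value. We first recall the dual prices of ULS.

**Lemma 1.** *Given $q$ and $e$, one can compute in polynomial time a vector $v\ge0$ with $\sum_tv_t=ULS_q(e)$ and the following property. If $e'\ge0$ and $e'_t\ge e_t$ for all $t$ in a set $A$, then $ULS_q(e')\ge v(A)$.*

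*Proof.* Let $c_{it}\ge0$ be the cost of producing one unit in period $i$ and holding it until period $t\ge i$. By Krarup and Bilde (1977), $ULS_q(e)$ is the value of the linear program

$$\min\Big\{\sum_i\beta_iy_i+\sum_{i\le t}c_{it}e_tu_{it}\ :\ \sum_{i\le t}u_{it}\ge1\ \text{ if }e_t>0,\quad 0\le u_{it}\le y_i\Big\}.$$

Its dual maximizes $\sum_tv_t$ over $v\ge0$, with $v_t=0$ if $e_t=0$, subject to $\sum_{t\ge i}[v_t-c_{it}e_t]^+\le\beta_i$ for every $i$. Take an optimal $v$. Setting its entries outside $A$ to zero gives a dual feasible vector for $e'$, and weak duality completes the proof. $\square$

**Proposition 1.** *For every $R\in\mathcal R$, one can compute in polynomial time a vector $w^R\in\mathbb R^m_+$ such that $w^R(R)=0$, $w^R(\Omega)=2f(R)$, and*

$$f(R')\ \ge\ f(R)-w^R(R')\qquad\text{for all }R'\in\mathcal R. \tag{4}$$

*Proof.* Let $S=\Omega\setminus R$, $q=P(S)$, $F=ULS_q(e^S)$ and $g=g^S$. Let $v$ be given by Lemma 1 for $q$ and $e^S$. For each period $t$, choose $o(t)\in S$ with $D_{o(t)t}=d^S_t$. Put $w^R_j=0$ for $j\in R$, and

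$$w^R_j=\frac{p_j}{q}F+\sum_tg_{jt}+\sum_{t:\,o(t)=j}\Big(v_t+\sum_{k\in S}g_{kt}\Big),\qquad j\in S. \tag{5}$$

By (3), these coefficients add up to $2f(R)$.

Let $S'=S\setminus R'$. If $S'$ is empty, the right-hand side of (4) is $-f(R)\le0$ and there is nothing to prove. Otherwise $f(R')\ge opt(S')$ by monotonicity. We bound the two parts of $opt(S')$ in (3) separately.

Let $A=\{t:o(t)\in S'\}$ and $\theta=P(S')/q\le1$. For $t\in A$ we have $d^{S'}_t=d^S_t$ and $d^{S'}_{t-1}\le d^S_{t-1}$, so $e^{S'}_t\ge e^S_t$. Every cost coefficient of $ULS_{\theta q}$ is at least $\theta$ times the corresponding coefficient of $ULS_q$. By Lemma 1,

$$ULS_{\theta q}(e^{S'})\ \ge\ \theta\, v(A)\ \ge\ F-(1-\theta)F-\sum_{t\notin A}v_t .$$

For $j\in S'$ and $t\in A$ we have $g^{S'}_{jt}=g_{jt}$. Therefore

$$\sum_{j\in S'}\sum_tg^{S'}_{jt}\ \ge\ \sum_{j\in S}\sum_tg_{jt}-\sum_{j\in S\cap R'}\sum_tg_{jt}-\sum_{t\notin A}\sum_{k\in S}g_{kt}.$$

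Add the two inequalities. Since $1-\theta=P(S\cap R')/q$, the subtracted terms total exactly $w^R(R')$. $\square$

**Remark 2.** The factor 2 cannot be lowered. Take two equiprobable scenarios with second-stage demands $(1,0)$ and $(0,2)$. Let $\varepsilon=1/2$, $\alpha=\beta=0$ and $h=1$. Then $f(\emptyset)=1$ and $f(\{1\})=f(\{2\})=0$, so both entries of $w^\emptyset$ must be at least 1.

In the SPLS model of Liu and Küçükyavuz (2018), holding cost is charged in every scenario. The last term of (1) is then replaced by $\sum_{j\in\Omega}p_j\sum_{t>p}h_t[X_t-D_{jt}]^+$. For that model we use the cost condition of Zhang et al. (2019). It is assumed only where it is mentioned.

**Assumption 1.** $\alpha_t+h_t\ge\alpha_{t+1}$ for $t\le p$, and $\alpha_t+(1-\varepsilon)h_t\ge\alpha_{t+1}$ for $p<t<T$.

**Proposition 2.** *Under Assumption 1, Proposition 1 holds for the SPLS objective, with $w^R(\Omega)=f(R)$.*

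The proof is in the Appendix.

## 4. Two Algorithms

We treat both models together. Let $\lambda=2$ for SLSCC, and $\lambda=1$ for SPLS under Assumption 1. Put

$$\rho=\lambda(1+1/\delta).$$

If $f(R)>0$, then $\pi^R=w^R/(\lambda f(R))$ is a probability vector supported outside $R$. For any $\eta\ge0$,

$$(1+\delta)\eta<f(R)\quad\text{and}\quad\eta\ge f(R)-w^R(R')\qquad\Longrightarrow\qquad\pi^R(R')>1/\rho, \tag{6}$$

because the two conditions give $w^R(R')>f(R)\,\delta/(1+\delta)$.

### 4.1. A Cutting-plane Algorithm

Let $z_j=1$ mean that scenario $j$ is discarded. Once the sets $R_1,\dots,R_k$ have been evaluated, the master problem is

$$\min\Big\{\eta\ :\ \eta\ge f(R_l)-\sum_jw^{R_l}_jz_j\ \ (l\le k),\quad\sum_jp_jz_j\le\varepsilon,\quad z\in\{0,1\}^m,\quad\eta\ge0\Big\}. \tag{7}$$

> **Algorithm 1.**
>
> **Initialization:** Set $R_1=\emptyset$.
>
> **Main loop:** For $k=1,2,\dots$
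> 1. Compute $f(R_k)$ and $w^{R_k}$. Set $UB=\min_{l\le k}f(R_l)$.
> 2. Solve (7). Let $LB$ be its value and $R_{k+1}$ the support of an optimal $z$.
> 3. If $UB\le(1+\delta)LB$, stop and return a set attaining $UB$.

The analysis rests on a counting lemma. Its induction is modeled on the sunflower lemma of Erdős and Rado (1960).

**Lemma 2.** *Let $R_1,\dots,R_n$ be sets of size at most $\kappa$. Let $\pi^1,\dots,\pi^{n}$ be nonnegative vectors, each of total weight at most 1. Suppose that $\pi^l(R_l)=0$ for all $l$, and $\pi^l(R_k)\ge1/\rho$ whenever $l<k$. Then $n\le\sum_{i=0}^\kappa\rho^i$.*

*Proof.* We use induction on $\kappa$. If $\kappa=0$, all sets are empty, so $n\le1$. Let $\kappa\ge1$ and $n\ge2$. Then

$$\sum_j\pi^1_j\,\big|\{k\ge2:j\in R_k\}\big|=\sum_{k\ge2}\pi^1(R_k)\ge\frac{n-1}{\rho}.$$

Hence some element $j$ lies in at least $(n-1)/\rho$ of the sets. Keep only the sets containing $j$, with their vectors, and delete $j$ from each of them. The hypotheses still hold, because $\pi^l_j=0$ whenever $j\in R_l$. By induction, $(n-1)/\rho\le\sum_{i=0}^{\kappa-1}\rho^i$. $\square$

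**Theorem 1.** *Algorithm 1 returns a $\delta$-optimal set after solving at most $\sum_{i=0}^\kappa\rho^i$ subproblems. For SLSCC this number is $\sum_{i=0}^\kappa(2+2/\delta)^i$, whatever $m$, $T$, the costs and the probabilities are.*

*Proof.* By (4), $LB\le opt(*)$ in every iteration, so the returned set is $\delta$-optimal.

Suppose $R_1,\dots,R_n$ are evaluated, and let $l<k\le n$. The set $R_k$ came from a master problem containing the cut of $R_l$, and the algorithm did not stop there. The value $LB$ of that master problem therefore satisfies

$$LB\ge f(R_l)-w^{R_l}(R_k),\qquad(1+\delta)LB<UB\le f(R_l).$$

Thus $f(R_l)>0$, and (6) gives $\pi^{R_l}(R_k)>1/\rho$. Apply Lemma 2 with $\pi^l=\pi^{R_l}$ for $l<n$ and $\pi^n=0$. $\square$

### 4.2. An Algorithm without Master Problems

Problem (7) is an integer program, so Theorem 1 does not yet bound the running time. By (6), if a set $Q$ is not $\delta$-optimal, then a scenario drawn from $\pi^Q$ belongs to a fixed optimal set with probability above $1/\rho$. Algorithm 2 follows all such draws at once and drops the unlikely outcomes.

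Let $\bar\pi^Q$ be $\pi^Q$ with each entry rounded up to a multiple of $1/(m(\kappa+1))$. Put

$$\theta_i=\Big[(\kappa+1)\binom\kappa i\rho^i\Big]^{-1}.$$

> **Algorithm 2.**
>
> **Initialization:** Level 0 consists of the set $\emptyset$, with mass $\mu(\emptyset)=1$.
>
> **Main loop:** For $i=0,\dots,\kappa$
> 1. For each set $Q$ in level $i$, compute $f(Q)$ and $w^Q$. If $f(Q)=0$, return $Q$.
> 2. If $i=\kappa$, return the best set evaluated so far.
> 3. For each $Q$ in level $i$ and each $j\notin Q$, send mass $\mu(Q)\bar\pi^Q_j$ to $Q\cup\{j\}$.
> 4. Level $i+1$ consists of the sets in $\mathcal R$ whose total received mass $\mu$ is at least $\theta_{i+1}$.

**Theorem 2.** *Algorithm 2 returns a $\delta$-optimal set after solving at most $3(\kappa+1)(1+\rho)^\kappa$ subproblems. Its running time is $(3+2/\delta)^\kappa L^{O(1)}$ for SLSCC, and $(2+1/\delta)^\kappa L^{O(1)}$ for SPLS under Assumption 1.*

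*Proof.* The total mass of level $i$ is at most $(1+1/(\kappa+1))^i<3$. Hence level $i$ contains at most $3/\theta_i$ sets, and the binomial theorem gives the stated count. The masses in level $i$ are multiples of $(m(\kappa+1))^{-i}$, so they have polynomial length. The work per evaluated set is therefore polynomial.

Let $R^*$ be optimal, and suppose that no evaluated set is $\delta$-optimal. By (4) and (6) with $\eta=f(R^*)$, every evaluated set $Q$ has $\bar\pi^Q(R^*)>1/\rho$.

Let $M_i$ be the total mass of the subsets of $R^*$ in level $i$. For $1\le i\le|R^*|$, the $i$-element subsets of $R^*$ receive mass at least $M_{i-1}/\rho$. They all belong to $\mathcal R$, and there are at most $\binom\kappa i$ of them. Thus

$$M_i\ge M_{i-1}/\rho-\binom\kappa i\theta_i .$$

By induction, $\rho^iM_i\ge1-i/(\kappa+1)>0$. Taking $i=|R^*|$ shows that $R^*$ itself is evaluated, a contradiction. $\square$

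**Remark 3.** Theorem 2 gives a polynomial-time approximation scheme when $\kappa=O(\log L)$. For equal probabilities, enumeration takes $\binom m\kappa\ge\varepsilon^{-\kappa}$ subproblems. The new bounds therefore help most when the risk level $\varepsilon$ is small compared with $\delta$.

## 5. Lower Bounds and the Role of Setup Costs

### 5.1. The Exponent Is Optimal

Given sets $A_1,\dots,A_r\subseteq\Omega$, let $\chi(R)$ be the number of them that are disjoint from $R$. The timing of a single setup can test whether $R$ meets a given set, even when costs do not change over time.

**Proposition 3.** *Let $A_1,\dots,A_r\subseteq[1,m]$ each have fewer than $n$ elements, and let $1\le\kappa<m$. There is an explicit SLSCC instance with*

$$T=1+r(2n+1),\quad p_j=1/m,\quad\varepsilon=\kappa/m,\quad\alpha_t=0,\quad h_t=1,\quad\beta_t=6n^2(1-\varepsilon),$$

*and demands of $O(\log n)$ bits each, such that for a constant $0\le C<21rn^2$,*

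$$f(R)=(1-\varepsilon)\big(C+n\,\chi(R)\big)\qquad\text{whenever }|R|=\kappa .$$

The proof is in the Appendix. These instances satisfy Assumption 1. By monotonicity, any $\delta$-optimal set can be enlarged to a $\delta$-optimal set of size $\kappa$. If some $\kappa$ elements meet all the sets, then

$$\chi(R)<21\,\delta\,rn\qquad\text{for every $\delta$-optimal $R$ of size $\kappa$.} \tag{8}$$

We use two standard hypotheses about formulas with $\nu$ variables.

- **SETH** (Impagliazzo and Paturi 2001). There is no $\sigma<1$ such that $k$-SAT is solvable in time $O(2^{\sigma\nu})$ for every $k$.
- **Gap-ETH** (Dinur 2016, Manurangsi and Raghavendra 2017), in its bounded-occurrence form. There are constants $\gamma,\sigma,\Delta>0$ with the following property. Among 3-CNF formulas in which each variable occurs at most $\Delta$ times, no $O(2^{\sigma\nu})$ algorithm distinguishes the satisfiable ones from those in which every assignment violates at least $\gamma\nu$ clauses.

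**Theorem 3.** *The following statements hold for SLSCC with stationary costs and equal probabilities.*

*(a) Assume SETH. Fix $\kappa$, $a\ge0$ and $c\ge1$. If a $\delta$-optimal set can be found in time $O(\delta^{-a}L^c)$ for all $\delta\in(0,1)$, then $a\ge\kappa-2c$. In particular, time $g(\kappa)\,\delta^{-(1-\vartheta)\kappa}L^{O(1)}$ is impossible for every function $g$ and every $\vartheta>0$.*

*(b) Assume Gap-ETH. For each sufficiently small fixed $\delta>0$, no algorithm finds a $\delta$-optimal set in time $\delta^{-\sigma\kappa/4}L^{O(1)}$.*

*Proof.* We group variables as in Pătraşcu and Williams (2010). Split the variables of a formula into $\kappa$ groups, and let $\Omega$ consist of all assignments to single groups. Each clause gives the set of partial assignments that satisfy it. Each group gives the set of its own assignments. Some $\kappa$ elements meet all these sets if and only if the formula is satisfiable.

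(a) Use groups of nearly equal size. Then $m=O(2^{\nu/\kappa})$, and $r$ is polynomial in $\nu$ for a $k$-CNF formula. Apply Proposition 3 with $n=m+1$, and take $\delta=1/(21rn)$. By (8), a $\delta$-optimal set decides satisfiability. Since $L=O(rm^2\log m)$, the total time is $2^{(a+2c)\nu/\kappa}$ times a polynomial in $\nu$. SETH forces $a+2c\ge\kappa$.

(b) Let $b=\lfloor\log_2(\gamma/(252\Delta\delta))\rfloor$. For small $\delta$ we have $b\ge\frac12\log_2(1/\delta)$. Use $\kappa=\lceil\nu/b\rceil$ groups of at most $b$ variables, and include each group set $\Delta b$ times. For $\nu\ge b$ we have $r\le3\Delta\nu$, and we may take $n=2^{b+2}$.

If the formula is satisfiable, (8) gives $\chi(R)<\gamma\nu$ for every $\delta$-optimal $R$ of size $\kappa$.

Suppose instead that every assignment violates at least $\gamma\nu$ clauses. Let $R$ have size $\kappa$ and miss $u$ groups. Choose one element of $R$ in each group that it meets, and extend these to a full assignment. The other $u$ elements of $R$ meet at most $u\Delta b$ clause sets. Hence $R$ misses at least $\gamma\nu-u\Delta b$ clause sets. It also misses $u\Delta b$ group sets, so $\chi(R)\ge\gamma\nu$.

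The algorithm would thus separate the two cases in time $2^{\sigma b\kappa/2}\nu^{O(1)}=O(2^{\sigma\nu})$. This contradicts Gap-ETH. $\square$

### 5.2. The Problem without Setup Costs

Call $U\subseteq\Omega$ *$\delta$-sufficient* if it contains a $\delta$-optimal set. Given such a set, we may fix $z_j=0$ for every $j\notin U$ before solving the problem.

**Theorem 4.** *Consider SLSCC with $\beta=0$, equal probabilities, $\varepsilon\le1/3$ and Assumption 1.*

*(a) A $\delta$-optimal set can be found in time $2^\kappa(1+2/\delta)^{\kappa/2}L^{O(1)}$.*

*(b) A $\delta$-sufficient set of size at most $2\kappa+4\kappa/\delta$ can be found in polynomial time.*

*Proof.* Let $q=1-\kappa/m\ge1-\varepsilon$ and $\alpha_{T+1}=0$. Put $c_t=\alpha_t-\alpha_{t+1}+h_t$ for $t\le p$, and $c_t=\alpha_t-\alpha_{t+1}+qh_t$ for $t>p$. Let $|R|=\kappa$ and $S=\Omega\setminus R$. The coefficient of $X_t$ in (1) is $c_t\ge0$, so $X=d^S$ is optimal.

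For each $t$, sort the cumulative demands as $D_{(1)t}\ge\dots\ge D_{(m)t}$. For each $i\le\kappa$, give the set $A$ of the first $i$ scenarios the weight $a_A=c_t(D_{(i)t}-D_{(i+1)t})$. Let $\mathcal A$ be the list of all these sets with positive weight. Define

$$G(U)=\sum_{A\in\mathcal A:\,A\not\subseteq U}a_A,\qquad b_j=\frac1m\sum_{t>p}h_tD_{jt}.$$

Telescoping gives $G(R)=\sum_tc_t(d^S_t-D_{(\kappa+1)t})$. We claim that, for a constant $C_0$,

$$f(R)=C_0+G(R)+b(R)\quad\text{and}\quad G(R)\le2f(R)\qquad\text{whenever }|R|=\kappa. \tag{9}$$

The equation follows from (1). For the inequality, note first that $D_{(\kappa+1)t}$ is nonnegative and nondecreasing in $t$. Hence $\sum_t(\alpha_t-\alpha_{t+1})(d^S_t-D_{(\kappa+1)t})$ is at most the production cost. Next, $d^S_t=D_{(\kappa+1)t}$ for $t\le p$. For $t>p$, at least $m-2\kappa\ge qm/2$ scenarios of $S$ have $D_{jt}\le D_{(\kappa+1)t}$. So $qh_t(d^S_t-D_{(\kappa+1)t})$ is at most twice the holding cost of period $t$. This proves (9).

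Fix an optimal set $R^*$ of size $\kappa$.

(a) Let $|Q|\le\kappa$. On supersets of $Q$, the terms of $G$ with $|A\setminus Q|\le1$ form a linear function. By sorting, find a superset $R_Q$ of size $\kappa$ that minimizes this linear function plus $b$.

Let $W$ be the total weight of the sets $A$ with $|A\setminus Q|\ge2$. Let $V$ be the weight of those among them that lie in $R^*$. If $Q\subseteq R^*$, then (9) gives

$$f(R_Q)\le f(R^*)+V,\qquad W-V\le G(R^*)\le2f(R^*).$$

If in addition $R_Q$ is not $\delta$-optimal, then $V>\delta f(R^*)$. It follows that $V/W\ge1/\rho'$, where $\rho'=1+2/\delta$.

Now modify Algorithm 2 as follows.

- Use levels $0,\dots,\lfloor\kappa/2\rfloor$, with thresholds $\theta_i=[(\kappa+1)2^\kappa\rho'^{\,i}]^{-1}$.
- At each set $Q$, evaluate $R_Q$. Return the best of these sets.
- For each $A$ with $|A\setminus Q|\ge2$, send the fraction $a_A/W$ of the mass of $Q$ to $Q\cup A$. Round these fractions up to multiples of $1/((\kappa+1)|\mathcal A|)$.

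Level $i$ again contains at most $3/\theta_i$ sets, which gives the running time.

Suppose that no $R_Q$ is $\delta$-optimal. Since $R^*$ has $2^\kappa$ subsets, the induction in Theorem 2 shows that the last level contains some $Q\subseteq R^*$. Each step adds at least two scenarios, so $|Q|\ge\kappa-1$. Then $V=0$ and $R_Q$ is optimal, a contradiction.

(b) We use a Lagrangian minimum-cut argument in the spirit of Hayrapetyan et al. (2005). We first find a set $U_0$ with

$$|U_0|\le\kappa+4\kappa/\delta,\qquad G(R^*\cap U_0)\le G(R^*)+\delta f(R^*). \tag{10}$$

If the union of $\mathcal A$ has at most $\kappa$ elements, it satisfies (10). Otherwise $G(R^*)$ is at least the smallest weight $a_{\min}$.

For $\zeta>0$, a minimizer $U_\zeta$ of $G(U)+\zeta|U|$ can be found by one minimum cut (Rhys 1970). Comparing it with $R^*$ gives $|U_\zeta|\le\kappa+G(R^*)/\zeta$. Since $G$ is submodular, comparing it with $U_\zeta\cup R^*$ gives

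$$G(R^*\cap U_\zeta)-G(R^*)\le G(U_\zeta)-G(U_\zeta\cup R^*)\le\zeta\kappa .$$

Try $\zeta=2^i\delta a_{\min}/(2\kappa)$ for $i=0,1,\dots$, and let $U_0$ be the first $U_\zeta$ of size at most $\kappa+4\kappa/\delta$. One of these values satisfies $\delta G(R^*)/4<\zeta\kappa\le\delta G(R^*)/2$, and that value passes the size test. The search therefore stops after polynomially many steps, with $\zeta\kappa\le\delta f(R^*)$ by (9). This proves (10).

Let $U$ consist of $U_0$ and the $\kappa$ scenarios with smallest $b_j$. Complete $R^*\cap U_0$ to a set $R$ of size $\kappa$ by adding the remaining scenarios with smallest $b_j$, breaking ties in the same way. Then $R\subseteq U$, $b(R)\le b(R^*)$ and $G(R)\le G(R^*\cap U_0)$. By (9) and (10), $R$ is $\delta$-optimal. $\square$

### 5.3. Setup Costs Prevent Scenario Reduction

Under SETH, Theorem 3(a) shows that Theorem 4(a) fails with setup costs. We now show that Theorem 4(b) fails as well. The reason is that a chain of $O(\ell)$ setups can read an $\ell$-bit address and test whether the scenario at that address is discarded.

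**Proposition 4.** *Let $A_1,\dots,A_r$ be nonempty subsets of $E=[0,2^\ell-1]$, where $\ell\ge1$. Let $k\le r$ and $\Lambda=r(5\ell+2)$. In time polynomial in $r$ and $|E|$, one can build an SLSCC instance whose scenarios include $E$. It has equal probabilities, $\varepsilon\le1/3$ and $\kappa=k+r\ell$, and it satisfies Assumption 1. Moreover:*

*(i) If some $k$ or fewer elements meet all the sets $A_g$, then $opt(*)\le\Lambda+1/4$.*

*(ii) If $R\in\mathcal R$ and $f(R)<\Lambda+1$, then $R\cap E$ misses at most $k-|R\cap E|$ of the sets.*

The proof is in the Appendix.

**Theorem 5.** *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time algorithm computes, from an SLSCC instance and $\delta\in(0,1)$, a $\delta$-sufficient set of size $(\kappa/\delta)^{O(1)}$. This remains true under all hypotheses of Theorem 4 other than $\beta=0$.*

*Proof.* Dom et al. (2014) prove that Set Cover, parameterized by the size of the universe, has no polynomial kernel unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Exchanging sets and elements gives the following form. Under the same condition, Hitting Set instances with $r$ sets cannot be reduced in polynomial time to equivalent instances of size $r^{O(1)}$.

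Take such an instance, with nonempty sets and budget $k\le r$. Merge elements that lie in the same sets, so that at most $2^r$ remain. Pad their number to the next power $2^\ell$, with $1\le\ell\le r$. Apply Proposition 4 and put $\delta=1/(2\Lambda)$. Both $\kappa$ and $1/\delta$ are $O(r^2)$, so the assumed algorithm returns a $\delta$-sufficient set $U$ of size $r^{O(1)}$.

Restrict the Hitting Set instance to $U\cap E$ together with one fixed element from each $A_g$. Suppose the original instance has a solution. By (i), $U$ contains some $R\in\mathcal R$ with

$$f(R)\le(1+\delta)(\Lambda+1/4)<\Lambda+1 .$$

By (ii), $R\cap E$ and the fixed elements of the missed sets solve the restricted instance. Conversely, every solution of the restricted instance solves the original one. We have obtained a polynomial kernel. $\square$

## Appendix

**Proof of Proposition 2.** Let $S=\Omega\setminus R$. Divide the real interval $(0,d^S_T]$ at all values $D_{jt}$ into intervals $I=(a,b]$ of length $|I|$. For each $I$, let $\tau=\tau(I)$ be the first period with $d^S_\tau\ge b$. Choose $o(I)\in S$ with $D_{o(I)\tau}\ge b$.

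Number the units of product in the order in which they are made. We have $[X_t-D_{jt}]^+=\int_0^{X_t}\mathbb 1[D_{jt}<u]\,du$. Hence a unit of $I$ made in period $i$ costs

$$c_{Ii}=\alpha_i+\sum_{t\ge i}h_t\,P(\{j:D_{jt}<b\}).$$

If $i<\tau$, then $D_{ji}<b$ for all $j\in S$. If also $i\le p$, this holds for all $j\in\Omega$. Assumption 1 therefore gives $c_{Ii}\ge c_{I,i+1}$ for $i<\tau$.

Write $Y_{Ii}=\sum_{k=i+1}^{\tau}y_k$. A plan that satisfies scenario $o(I)$ makes all units of $I$ by period $\tau$. It therefore has $Y_{I0}\ge1$, and these units cost at least

$$\Gamma_I(y)=|I|\Big(c_{I\tau}+\sum_{i=1}^{\tau-1}(c_{Ii}-c_{I,i+1})[1-Y_{Ii}]^+\Big).$$

This is their cost when they are made at the last setup not later than $\tau$. Since $\tau(I)$ is nondecreasing from one interval to the next, a single plan attains all these bounds. Thus

$$f(R)=\min\Big\{\sum_k\beta_ky_k+\sum_I\Gamma_I(y)\ :\ Y_{I0}\ge1\text{ for all }I,\quad y\in\{0,1\}^T\Big\}.$$

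Linearize each positive part with one new variable. The constraint matrix is an interval matrix with unit columns appended, so it is totally unimodular. We may therefore replace $y\in\{0,1\}^T$ by $y\ge0$. Duality gives multipliers $u_{Ii}\ge0$, for $0\le i<\tau(I)$, such that

$$u_{Ii}\le|I|(c_{Ii}-c_{I,i+1})\ \ (i\ge1),\qquad\sum_{(I,i):\,i<k\le\tau(I)}u_{Ii}\le\beta_k\ \ (k\in[1,T]),\qquad f(R)=\sum_Iv_I,$$

where $v_I=|I|c_{I\tau}+\sum_iu_{Ii}\ge0$. Put $w^R_j=\sum_{I:\,o(I)=j}v_I$.

Whenever $Y_{I0}\ge1$, we have $\Gamma_I(y)\ge v_I-\sum_iu_{Ii}Y_{Ii}$. Take a plan that is feasible for $\Omega\setminus R'$. Sum this inequality over the intervals with $o(I)\notin R'$, and add the setup costs. All other units have nonnegative cost, so the plan costs at least

$$\sum_{I:\,o(I)\notin R'}v_I=f(R)-w^R(R').\qquad\square$$

**Proof of Proposition 3.** The first stage is one period without demand. It is followed by one block of $2n+1$ periods for each set $A$ in the list. Put $K=8n^2$.

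For the block of $A$, choose a map $\varphi:\Omega\to[n+1,2n]$ that is injective on $A$ and sends $\Omega\setminus A$ outside $\varphi(A)$. Number the periods of the block from 1. We specify the demand $u_{ji}$ of scenario $j$ that remains in the block after period $i$:

$$u_{ji}=\begin{cases}K+K/n,&i=0,\\ K/n,&1\le i\le n,\\ \big(K+n\mathbb 1[i\in\varphi(A)]\big)/i-\mathbb 1[i=\varphi(j)],&n<i\le2n,\\ 0,&i=2n+1.\end{cases}$$

For $n\le i<2n$ we have $u_{ji}-u_{j,i+1}\ge K/(i(i+1))-2\ge0$. Also $u_{j,2n}\ge0$. Hence all demands are nonnegative. All scenarios have the same total demand in the block. The sum $H=\sum_{i=1}^{2n}u_{ji}$ does not depend on $j$, and $K\le H<2K+n$.

Let $|R|=\kappa$ and $S=\Omega\setminus R$, and divide all costs by $P(S)=1-\varepsilon$. A setup then costs $6n^2$. The first period of a block has demand $K>6n^2$, and carrying that demand for one period costs at least $K$. So every optimal plan has a setup in that period.

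Since $\alpha=0$, each setup produces only what $d^S$ requires before the next setup. The blocks are therefore independent. Periods $2,\dots,n$ have no demand, so any setup there can be postponed or removed at no extra cost.

With only its first setup, the block has holding cost $H$. Consider further setups in periods $i_1+1<\dots<i_k+1$, where $n\le i_l\le2n$, and put $i_0=0$. They reduce the holding cost by $\sum_{l=1}^k(i_l-i_{l-1})u^S_{i_l}$, where

$$u^S_i=\min_{j\in S}u_{ji}=\frac{K+n\mathbb 1[i\in\varphi(A)]}{i}-\mathbb 1[i\in\varphi(S)].$$

For $l\ge2$ we have $i_l-i_{l-1}\le i_l/2$, so the $l$-th term is at most $(K+n)/2<6n^2$. Hence at most one further setup is used. If it is in period $i+1$, it saves

$$i\,u^S_i=K+n\mathbb 1[i\in\varphi(A)]-i\,\mathbb 1[i\in\varphi(S)].$$

This saving is $K+n$ if $i\in\varphi(A\cap R)$. Otherwise it is at most $K$, with equality at $i=n$. Since $K>6n^2$, exactly one further setup is used. The block costs

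$$(12n^2+H-K-n)+n\,\mathbb 1[A\cap R=\emptyset].$$

The constant in parentheses is nonnegative and less than $21n^2$. Summing over the blocks completes the proof. $\square$

**Proof of Proposition 4.** Let $n=2^\ell$ and $\kappa=k+r\ell$. The scenarios are:

- the elements of $E$;
- a pair of *switches* $(g,i,0)$ and $(g,i,1)$ for each $g\in[1,r]$ and $i\in[0,\ell-1]$;
- $3\kappa$ dummy scenarios.

They are equiprobable, and $\varepsilon=\kappa/m\le1/3$. The first stage is one period without demand. It is followed by $\Lambda$ *layers*, each made of $2n$ consecutive periods with positions $0,\dots,2n-1$.

*Windows and costs.* A *window* is an interval of periods that belongs either to one scenario or to all of them. In the latter case it is called *common*. Given $R$, a window is *active* if it belongs to some scenario outside $R$. Every layer is a common window, and the other windows are listed below.

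Let $B$ be four times the number of windows, so that $B\ge4\Lambda$. Set $\beta_t=1$, $h_t=0$ and $\alpha_t=B^{-2t}$. These costs satisfy Assumption 1. A window $[a,b]$ adds demand $B^{2a-1}$ in period $b$ to each scenario to which it belongs.

Producing that amount at a setup inside the window costs at most $1/B$. If an active window contains no setup, then at least $B^{2a-1}$ units are made before period $a$, at cost at least $B>\Lambda+1$.

Call $R$ *good* if one setup per layer can meet all active windows. We conclude that $f(R)\le\Lambda+1/4$ if $R$ is good, and $f(R)\ge\Lambda+1$ otherwise.

*Steps.* For two consecutive layers, let $\langle s,s'\rangle$ be the window formed by the positions above $s$ in the first layer and the positions up to $s'$ in the second. Suppose each of the two layers has one setup, at positions $u$ and $u'$. The window is met exactly when $u\le s$ implies $u'\le s'$. We join consecutive layers in two ways. In both, $s$ ranges over all values for which the positions exist.

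- A *$(j,a)$-step* consists of the common windows $\langle s,s+a\rangle$ and the windows $\langle s,s\rangle$ of scenario $j$. Its active windows are met exactly when $u'\le u+a\,\mathbb 1[j\in R]$.
- An *$A$-step* consists of the common windows $\langle s,s+1\rangle$ and the windows $\langle s,s\rangle$. The window $\langle s,s\rangle$ belongs to scenario $s$ if $s\in A$, and is common otherwise. The active windows are met exactly when $u'\le u+\mathbb 1[u\in A\cap R]$.

*Chains.* A *chain with target $\theta$* is a sequence of consecutive layers joined by steps. Two more common windows force position 0 in its first layer and a position at least $\theta$ in its last layer. The bound on $u'$ in each step is nondecreasing in $u$. Hence the chain can be satisfied exactly when taking the largest allowed position at every step reaches $\theta$.

We use the following disjoint chains.

- For each $(g,i)$, a chain with target 1. It has a $((g,i,0),1)$-step followed by a $((g,i,1),1)$-step. It can be satisfied exactly when $R$ contains at least one switch of this pair.
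- For each $g$, a chain with target $n$. It has the $((g,i,0),2^i)$-steps for $i\in[0,\ell-1]$, then an $A_g$-step, and then the $((g,i,1),2^i)$-steps for $i\in[0,\ell-1]$.

These chains use $3r\ell+r(2\ell+2)=\Lambda$ layers, and no position above $2n-1$ is ever reached.

Suppose $R$ contains exactly one switch from each pair with first index $g$. The switch steps in the long chain of $g$ then advance the position by $n-1$ in total. The $A_g$-step is entered at position

$$u_g=\sum_{i:\,(g,i,0)\in R}2^i .$$

Thus this chain can be satisfied exactly when $u_g\in A_g\cap R$.

For (i), let $H$ meet all the sets, with $|H|\le k$. For each $g$, choose one switch from each pair so that $u_g\in H\cap A_g$. These switches and $H$ form a good set of size at most $\kappa$.

For (ii), the set $R$ is good, so it contains a switch from each of the $r\ell$ pairs. If $R\cap E$ misses $A_g$, then $R$ contains both switches of some pair with first index $g$. Since $|R|\le k+r\ell$, this happens for at most $k-|R\cap E|$ indices $g$. $\square$

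## References

Agrawal A, Inamdar T, Saurabh S, Xue J (2022) Clustering what matters: Optimal approximation for clustering with outliers. arXiv:2212.00696.

Barany I, Van Roy T, Wolsey LA (1984) Uncapacitated lot-sizing: The convex hull of solutions. *Math. Programming Stud.* 22:32–43.

Benders JF (1962) Partitioning procedures for solving mixed-variables programming problems. *Numer. Math.* 4:238–252.

Beraldi P, Ruszczyński A (2002) A branch and bound method for stochastic integer problems under probabilistic constraints. *Optim. Methods Softw.* 17:359–382.

Chen X, Zhang J (2016) Duality approaches to economic lot-sizing games. *Production Oper. Management* 25:1203–1215.

Dinur I (2016) Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128.

Dom M, Lokshtanov D, Saurabh S (2014) Kernelization lower bounds through colors and IDs. *ACM Trans. Algorithms* 11(2):13.

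Erdős P, Rado R (1960) Intersection theorems for systems of sets. *J. London Math. Soc.* 35:85–90.

Hayrapetyan A, Kempe D, Pál M, Svitkina Z (2005) Unbalanced graph cuts. *Proc. ESA*, 191–202.

Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. *J. Comput. System Sci.* 62:367–375.

Krarup J, Bilde O (1977) Plant location, set covering and economic lot size: An $O(mn)$-algorithm for structured problems. *Numerische Methoden bei Optimierungsaufgaben, Band 3* (Birkhäuser), 155–180.

Laporte G, Louveaux FV (1993) The integer L-shaped method for stochastic integer programs with complete recourse. *Oper. Res. Lett.* 13:133–142.

Liu X, Küçükyavuz S (2018) A polyhedral study of the static probabilistic lot-sizing problem. *Ann. Oper. Res.* 261:233–254.

Luedtke J, Ahmed S, Nemhauser GL (2010) An integer programming approach for linear programs with probabilistic constraints. *Math. Programming* 122:247–272.

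Lv W, Chen WK, Dai YH, Tong XJ (2024) Exploiting overlap information in chance-constrained program with random right-hand side. arXiv:2406.10472.

Manurangsi P, Raghavendra P (2017) A birthday repetition theorem and complexity of approximating dense CSPs. *Proc. ICALP*.

Matoušek J (1995) On geometric optimization with few violated constraints. *Discrete Comput. Geom.* 14:365–384.

Pătraşcu M, Williams R (2010) On the possibility of faster SAT algorithms. *Proc. SODA*, 1065–1075.

Rhys JMW (1970) A selection problem of shared fixed costs and network flows. *Management Sci.* 17:200–207.

Roland M, Forel A, Vidal T (2023) Adaptive partitioning for chance-constrained problems with finite support. arXiv:2312.13180.

Skowron P, Faliszewski P (2013) Approximating the MaxCover problem with bounded frequencies in FPT time. arXiv:1309.4405.

Wagner HM, Whitin TM (1958) Dynamic version of the economic lot size model. *Management Sci.* 5:89–96.

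Zhang Z, Gao C, Ahmed S (2019) Two-stage stochastic lot-sizing problem with chance-constrained condition in the second stage. arXiv:1906.05016.

Zhang Z, Gao C, Luedtke J (2023) New valid inequalities and formulations for the static joint chance-constrained lot-sizing problem. *Math. Programming* 199:639–669.
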